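# Exact Constants in KL-Robust PAC Learning under a Fixed Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-robust PAC learning tests a classifier on the worst distribution in a Kullback–Leibler ball, and that distribution may depend on the classifier. The sample complexity is known up to constant factors. We ask what changes when the shift is unknown but fixed before training. The leading constant can then be computed exactly.

Fix the radius $\rho$, the VC dimension $d$, and the failure probability $\delta$. As $\epsilon\downarrow0$, the worst-case realizable and agnostic sample complexities are both

$$(\mu+o(1))\,\frac{e^{1+\rho/\epsilon}}{\epsilon},\qquad\text{where}\quad \Pr[\mathrm{Poi}(\mu)<d]=\delta .$$

For proper learners, the equation for $\mu$ becomes

$$\Pr[\mathrm{Poi}(\mu)<d]+\pi_d\Pr[\mathrm{Poi}(\mu)=d]=\delta ,$$

where $\pi_d$ is the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices. Every ERM attains this constant. Evaluating it at $d=3$ is equivalent to Turán's tetrahedron problem.

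For an individual class, an improper learner can replace the VC dimension by a rank that is at most the exponent of the growth function. For ReLU networks, this rank is at most the number of parameters.

## 1 Introduction

Distributionally robust PAC learning asks for a classifier that is accurate on every distribution in a divergence ball around the training distribution. For zero-one loss, the robust risk is a function of the ordinary error (Hu et al., 2018). Aigner-Horev et al. (2026) used this to obtain the rates for Cressie–Read balls. Dewasurendra (2026) settled the KL case. Robust error $\epsilon$ corresponds to ordinary error $A_\rho(\epsilon)\sim\epsilon e^{-1-\rho/\epsilon}$, and both realizable and agnostic learning need $\Theta_\rho\big((d+\log(1/\delta))/A_\rho(\epsilon)\big)$ examples.

The reduction behind this rate lets the shift inspect the trained classifier and inflate its error set. A change of population usually has no such access. It is unknown to the learner, but it does not depend on the training sample. We therefore move the supremum over shifts outside the probability and ask how much of the cost remains.

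Fixed target distributions are standard in transfer learning, where rates are known under Rényi-divergence and transfer-exponent conditions (Cortes et al., 2010; Hanneke and Kpotufe, 2019). Blanchard and Kpotufe (2025) compare oblivious and adaptive constrained adversaries in online learning. For a fixed KL shift and no target data, the best bound we know is the one inherited from Dewasurendra (2026).

**Contributions.** We determine the minimax sample complexity, including its constant, for every dimension and confidence level.

First, we prove that KL event inflation is rigid. Each shift singles out one set, of nominal mass at least $(1-o(1))A_\rho(\epsilon)$. It can defeat a nominally accurate classifier only if that classifier is wrong on nearly all of this set. Consequently, every ERM attains the optimal worst-case rate, even agnostically. Against adaptive shifts, proper learners can lose a factor $\log(1/A_\rho(\epsilon))\sim\rho/\epsilon$, by the lower bound recorded in Bousquet et al. (2020).

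Second, we compute the exact constant for proper learning. A hypergraph Turán density appears in it.

Third, we construct an improper learner that removes the Turán term, and we prove a matching lower bound. The same learner can replace $d$ by a much smaller parameter.

Table 1: Realizable sample complexity multiplied by $A_\rho(\epsilon)$, in the worst case over classes of VC dimension $d$. The second row also holds agnostically.

| Shift | Proper | Unrestricted |
|---|---|---|
| Adaptive | $\Theta(d\rho/\epsilon+\log(1/\delta))$ | $\Theta(d+\log(1/\delta))$ |
| Fixed, this work | $\mu_d^{\mathrm{prop}}(\delta)+o(1)$ | $\mu_d(\delta)+o(1)$ |

## 2 Problem Setup

Let $\mathcal X$ be a standard Borel space and $\mathcal H$ a nonempty class of measurable maps $\mathcal X\to\{-1,1\}$. We assume that sets defined by quantifying over $\mathcal H$, and selections from $\mathcal H$, are measurable. This is automatic if $\mathcal X$ or $\mathcal H$ is countable. Throughout, $\rho>0$ is fixed and $d\ge1$.

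For a distribution $P$ on $\mathcal X\times\{-1,1\}$, write

$$E_g=\{(x,y):g(x)\ne y\},\qquad p_g=P(E_g),\qquad p_*=\inf_{h\in\mathcal H}p_h .$$

Let $\mathcal U_\rho(P)=\{Q:D_{\mathrm{KL}}(Q\|P)\le\rho\}$. The largest value of $Q(E)$ over this ball is $Q_\rho(P(E))$, where $Q_\rho(p)=\max\{q:\mathrm{kl}(q\|p)\le\rho\}$. This map is continuous and nondecreasing. Its continuous inverse branch $A_\rho$ satisfies

$$e^{-1}qe^{-\rho/q}\le A_\rho(q)\le qe^{-\rho/q},\qquad A_\rho(q)\sim e^{-1}qe^{-\rho/q}\quad(q\downarrow0).\tag{1}$$

These facts are Proposition 1 and Lemma 2 of Dewasurendra (2026). The optimal robust risk in $\mathcal H$ is thus $Q_\rho(p_*)$.

A learner receives $n$ independent examples from $P$, may toss coins, and returns a deterministic classifier $g$. It *succeeds against fixed shifts* if

$$\sup_P\ \sup_{Q\in\mathcal U_\rho(P)}\ \Pr\big[Q(E_g)>Q_\rho(p_*)+\epsilon\big]\le\delta .\tag{2}$$

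The adaptive model has the supremum over $Q$ inside the probability. Let $M(\epsilon,\delta,\mathcal H)$ be the least $n$ for which (2) is achievable. Define $M_{\mathrm{prop}}$ in the same way, requiring $g\in\mathcal H$. The realizable versions allow only those $P$ for which some $h\in\mathcal H$ has $p_h=0$.

All our upper bounds are agnostic and all our lower bounds are realizable. Every theorem therefore holds for both versions. We abbreviate

$$t=\rho/\epsilon,\qquad a=\epsilon e^{-t-1}\sim A_\rho(\epsilon),\qquad \eta=t^{-1/3}.$$

## 3 Rigidity of Event Inflation

Every event of nominal mass above $A_\rho(\epsilon)$ is inflated beyond $\epsilon$ by some shift. The rare events inflated by one shift, however, nearly contain a common set.

**Lemma 1 (Rigidity).** *For all $\epsilon\le\epsilon_\rho$ and all $Q\in\mathcal U_\rho(P)$, there is a set $B$ with $P(B)\ge(1-\eta)a$ such that*

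$$P(E)\le t^4a\ \text{ and }\ Q(E)>\epsilon\quad\Longrightarrow\quad P(E\mid B)\ge1-\eta .$$

Moving mass $\epsilon$ onto such an event uses almost the whole KL budget. The shift therefore has little mass to spend on points of high likelihood ratio outside $E$. Appendix A takes $B$ to be a superlevel set of $dQ/dP$.

The set $B$ does not depend on the sample. Learning on $B$ to constant accuracy is enough, which removes the ERM logarithm.

**Theorem 2 (ERM rate).** *There is a universal $C$ such that, for all $\epsilon\le\epsilon_\rho$, all $\delta\in(0,1)$, and all classes with $\mathrm{VC}(\mathcal H)\le d$, every ERM satisfies (2) when*

$$n\ge C\,\frac{d+\log(1/\delta)}{A_\rho(\epsilon)} .$$

The proof is in Appendix B.

## 4 Exact Proper Complexity

Let $\mathrm{ex}_d(N)$ be the largest size of a family of $d$-subsets of $[N]$ that does not contain all the $d$-subsets of any $(d+1)$-set. The Turán density is

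$$\pi_d=\lim_{N\to\infty}\mathrm{ex}_d(N)\Big/\binom Nd .$$

One has $\pi_1=0$ and $\pi_d>0$ for $d\ge2$. Mantel's theorem gives $\pi_2=1/2$, and Turán conjectured that $\pi_3=5/9$ (see Keevash, 2011). Put

$$\Psi_d(\mu)=e^{-\mu}\sum_{j<d}\frac{\mu^j}{j!},\qquad \Psi_d^{\mathrm{prop}}(\mu)=\Psi_d(\mu)+\pi_d\,e^{-\mu}\frac{\mu^d}{d!}.$$

Both functions decrease strictly from one to zero. Let $\mu_d(\delta)$ and $\mu_d^{\mathrm{prop}}(\delta)$ be their inverses.

**Theorem 3 (Exact proper constant).** *Fix $d$ and $\delta\in(0,1)$. Then*

$$\lim_{\epsilon\downarrow0}\ A_\rho(\epsilon)\sup_{\mathrm{VC}(\mathcal H)\le d}M_{\mathrm{prop}}(\epsilon,\delta,\mathcal H)=\mu_d^{\mathrm{prop}}(\delta).$$

*Every ERM attains the upper bound. One countable class, depending only on $d$, attains the lower bound against all proper learners.*

With $\mu/a$ examples and $P(B)\sim a$, the number of examples in $B$ is asymptotically Poisson with mean $\mu$. A failing ERM is correct on these examples and wrong on nearly all of $B$. Call a tuple *deceptive* if it permits this.

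If all $d$-subsets of $d+1$ typical points were deceptive, those points would be shattered. Deceptive $d$-tuples therefore have density at most $\pi_d+o(1)$, and longer ones have vanishing density. Frankl (1983) used a similar connection between Mantel's theorem and traces on three points.

For the lower bound, we encode an extremal hypergraph in the secret-sharing scheme of Ito et al. (1989). Appendix C proves both directions.

## 5 Exact Improper Complexity

A *$(k,s)$-grid* consists of $k$ disjoint sets of $s$ points and a reference labeling of their union, with the following property. For every choice of one point from each set, some $h\in\mathcal H$ differs from the reference labeling at exactly the chosen points of the union. The *grid rank* $r(\mathcal H)$ is the largest $k\ge0$ such that $(k,s)$-grids exist for every $s$.

Grids are products of the stars of Hanneke and Yang (2015). They are related to the patterns that define dp-rank (Kaplan et al., 2013) and to the panel systems of Jiang (2026). A $(k,2)$-grid contains a shattered set of $k$ points, so $r(\mathcal H)\le\mathrm{VC}(\mathcal H)$.

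**Theorem 4 (Exact improper constant).** *Fix $d$ and $\delta\in(0,1)$. Then*

$$\lim_{\epsilon\downarrow0}\ A_\rho(\epsilon)\sup_{\mathrm{VC}(\mathcal H)\le d}M(\epsilon,\delta,\mathcal H)=\mu_d(\delta),\tag{3}$$

*and one countable class attains the limit. Moreover, every class of finite VC dimension satisfies*

$$\limsup_{\epsilon\downarrow0}A_\rho(\epsilon)M(\epsilon,\delta,\mathcal H)\le\mu_{\max\{r(\mathcal H),1\}}(\delta).\tag{4}$$

*If $r(\mathcal H)=1$, the limit exists and equals $\log(1/\delta)$.*

Proper learning is thus strictly more expensive in the worst case for every $d\ge2$. At $d=2$ and $\delta=0.05$, the two constants are about $4.74$ and $5.69$.

The learner maintains a region of uncertainty with small nominal mass, and randomly flips a small part of it. Each observed mistake outside this region lowers an integer rank. After $k=\max\{r(\mathcal H),1\}$ such mistakes, the region covers all remaining errors. Hence $k$ examples from $B$ suffice to be correct on a non-negligible part of $B$.

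The rank adapts the shattering-probability potential of Goel et al. (2023). The lower bound uses polynomial interpolation, as in Shamir (1979). The resulting tail $\Psi_d$ is also the Poisson limit of the exact scenario bound of Campi and Garatti (2008), where $d$ counts the variables of a convex program. Appendices D and E give the proofs.

**Corollary 5 (Growth exponent).** *If $\mathcal H$ induces $O(m^W)$ labelings on $m$ points, for an integer $W\ge1$, then*

$$M(\epsilon,\delta,\mathcal H)\le\frac{\mu_W(\delta)+o(1)}{A_\rho(\epsilon)} .$$

Indeed, a $(k,s)$-grid has $s^k$ labelings on $ks$ points, so $r(\mathcal H)\le W$.

Every finite class therefore has constant at most $\log(1/\delta)$, although its adaptive constant is $\Omega(\mathrm{VC}(\mathcal H))$ for small $\delta$. A fixed ReLU architecture with $W$ parameters has growth $O(m^W)$, by counting polynomial sign patterns as in Goldberg and Jerrum (1995). Its constant is $O(W+\log(1/\delta))$ at every depth $L$. Its VC dimension can be $\Omega(WL\log(W/L))$ (Bartlett et al., 2019).

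## 6 Discussion and Limitations

Fixing the shift leaves the worst-case exponential law intact. It removes the logarithmic penalty for proper learning, and for many classes it reduces the dependence on dimension.

Theorem 2 is uniform in $d$ and $\delta$. The exact constants are limits at fixed $d$ and $\delta$, and our error terms decay slowly. The improper learner uses random coins and need not be computationally efficient. When $r(\mathcal H)\ne1$, we do not claim that (4) is tight for each class. We do not determine the constants of the adaptive model.

## A Rigidity

We prove a version of Lemma 1 that also accommodates the random flips of the improper learner.

**Lemma 6 (Rigidity with flips).** *Fix $c\in(0,1]$, and let $\epsilon$ be small in terms of $\rho$ and $c$. Let $Q\in\mathcal U_\rho(P)$ and $P(Z)\le2a^2$. There are sets $B$ and $\Gamma$, with $B\cap Z=\emptyset$ and $P(B)\ge(1-\eta)a$, that have the following property. Whenever*

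$$G\subseteq E\cup\Phi,\quad P(E)\le t^4a,\quad P(D)\le e^{-ct},\quad Q(\Phi\setminus\Gamma)\le\tfrac c4\,Q(D\setminus\Gamma),\quad Q(G)>\epsilon,\tag{5}$$

*we have $P(G\mid B)\ge1-\eta$.*

*Proof.* Put $w=dQ/dP$, $v=we^{-t-1}$, and $\lambda=P/a$, so that $dQ=\epsilon v\,d\lambda$. The function $w\log w-w+1$ is nonnegative and has $P$-integral at most $\rho$. Since $\log w-1=t+\log v$, every set $T$ satisfies

$$\int_T v(t+\log v)\,d\lambda\le t .$$

Let $\Gamma=\{v\ge t^{-6}\}$ and $J=\{t+\log v\ge ct/2\}\setminus\Gamma$. Write

$$m=\int_\Gamma v\,d\lambda,\qquad b=\int_Jv\,d\lambda,\qquad I=\int_\Gamma v\log v\,d\lambda .$$

Taking $T=\Gamma\cup J$ gives

$$tm+I+ctb/2\le t.\tag{6}$$

Since $I\ge-6m\log t$, we obtain $m\le2$ and $I\ge-12\log t$.

If (5) never holds, take $B=Z^c$. Otherwise, consider any sets satisfying (5), and put $u=\int_{\Gamma\setminus G}v\,d\lambda$. We have $Q(E\setminus\Gamma)\le\epsilon t^{-2}$. Outside $\Gamma\cup J$ we have $w<e^{1+ct/2}$, so

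$$Q(D\setminus\Gamma)\le\epsilon b+e^{1-ct/2}\le\epsilon(b+t^{-2}).$$

Thus $Q(G)>\epsilon$ implies $1<m-u+cb/4+2t^{-2}$. Combining this with (6) gives $tu+ctb/4+I\le2/t$. Consequently,

$$I\le\frac2t,\qquad u\le\frac{13\log t}t,\qquad m\ge1-\frac{14\log t}t.\tag{7}$$

We now choose a set that does not depend on $G$. For $j\ge0$, let $\theta_j=2^jt^{-6}$ and $B_j=\{v\ge\theta_j\}$. Let $j$ be the first index at which $\theta_j\lambda(B_j)\ge t^{-1/2}$ or $\theta_j\ge1$. Then $j=O(\log t)$. Each earlier layer satisfies

$$\int_{B_i\setminus B_{i+1}}v\,d\lambda\le2\theta_i\lambda(B_i)<2t^{-1/2},$$

so $\int_{\Gamma\setminus B_j}v\,d\lambda=O(t^{-1/2}\log t)$. Using $1\ge v-v\log v$ and (7), we get

$$\lambda(B_j)\ge m-I-(1+6\log t)\int_{\Gamma\setminus B_j}v\,d\lambda\ge1-O(t^{-1/2}\log^2t).$$

In particular, $\theta_j\lambda(B_j)\ge t^{-1/2}$ under either stopping condition. Hence

$$\frac{\lambda(B_j\setminus G)}{\lambda(B_j)}\le\frac u{\theta_j\lambda(B_j)}\le13\,t^{-1/2}\log t .$$

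Both error terms are $o(\eta)$, and so is $\lambda(Z)\le2a$. Take $B=B_j\setminus Z$. □

Lemma 1 is the case $c=1$, $G=E$, and $Z=D=\Phi=\emptyset$.

## B Reduction to Small Comparator Error

For small $\epsilon$, the sandwich in (1) gives

$$Q_\rho(a^2)\ge\epsilon/3,\qquad Q_\rho(t^4a)\le7\epsilon/6.\tag{8}$$

**Lemma 7 (Localization).** *Let $\epsilon\le\epsilon_\rho$, $\mathrm{VC}(\mathcal H)\le d$, and $n\ge(d+\log(1/\beta))/(a\sqrt t)$. With probability at least $1-\beta$, every ERM $\hat h$ satisfies one of the following:*

*(i) $Q_\rho(p_{\hat h})\le Q_\rho(p_*)+\epsilon$;*

*(ii) $p_*\le a^2$ and $p_{\hat h}\le t^4a$.*

*Proof.* We use the relative VC inequality (Boucheron et al., 2005; Dewasurendra, 2026, Lemma 10). With probability at least $1-\beta$, every ERM obeys

$$p_{\hat h}\le p_*+C_0\big(\sqrt{p_*\gamma_n}+\gamma_n\big),\qquad\gamma_n=\frac{d\log(2en/d)+\log(8/\beta)}n ,$$

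where $C_0\ge1$ is universal. Here $\gamma_n=O(t^{3/2}a)$.

If $p_*\ge4C_0^2\gamma_n/\epsilon^2$, then $p_{\hat h}\le(1+\epsilon)p_*$. Joint convexity of $\mathrm{kl}$ makes $Q_\rho$ concave, and $Q_\rho(0)=0$. Hence $Q_\rho(p_{\hat h})\le(1+\epsilon)Q_\rho(p_*)$, which gives (i).

Otherwise $p_{\hat h}=O_\rho(t^{7/2}a)\le t^4a$. If $p_*>a^2$, then (8) gives (i). If not, (ii) holds. □

Whenever $p_*\le a^2$, we use the following notation. Fix $h^*\in\mathcal H$ with $p_{h^*}\le2a^2$. Take $B$ and $\Gamma$ from Lemma 6 with $Z=E_{h^*}$, using $c=1$ outside Appendix D. Let $\nu$ be the law of $X$ under $P(\cdot\mid B)$. All labels on $B$ agree with $h^*$, so for $G=E_g$ the conclusion of Lemma 6 reads

$$\nu(g=h^*)\le\eta.\tag{9}$$

*Proof of Theorem 2.* Apply Lemma 7 with $\beta=\delta/4$. On its event, failure requires $p_*\le a^2$ and (9) for $\hat h$. By (1), $na\ge(C/e)(d+\log(1/\delta))$. For large $C$, the following statements hold together with probability at least $1-3\delta/4$.

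- At least $na/4$ examples lie in $B$, by a Chernoff bound.
- On these examples, every $h\in\mathcal H$ has empirical error within $1/4$ of $\nu(h\ne h^*)$, by VC uniform convergence.
- The classifier $h^*$ makes fewer than $na/8$ training errors, by a Chernoff bound with mean at most $2na^2$.

If $\eta\le1/4$, a member of $\mathcal H$ satisfying (9) then makes at least $na/8$ training errors. It cannot be an ERM. □

For Theorems 3 and 4, fix $\mu>0$ and set $n=\lceil\mu/a\rceil$. It suffices to bound the limiting failure probability by the appropriate function $\Psi(\mu)$. Indeed, these functions are continuous and strictly decreasing, and a learner may discard examples. All $o(1)$ terms below are uniform in $P$ and $Q$. They depend on $\mathcal H$ only through the stated integer parameters.

## C The Turán Constant

### C.1 Upper bound

Call a tuple *deceptive* if some $h\in\mathcal H$ agrees with $h^*$ on it and has $\nu(h=h^*)\le\eta$. Subtuples of a deceptive tuple are deceptive. Let $\phi_j$ be the $\nu^j$-measure of the deceptive $j$-tuples.

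**Lemma 8 (Deceptive tuples).** *If $\mathrm{VC}(\mathcal H)\le d<N$, then*

$$\phi_d\le\frac{\mathrm{ex}_d(N)}{\binom Nd}+N2^N\eta,\qquad \phi_j\le N2^N\eta\quad(j>d).$$

*Proof.* Draw $X_1,\dots,X_N$ independently from $\nu$. For each $I\subseteq[N]$ with $X_I$ deceptive, choose a witness $h_I$ that depends only on $X_I$. For $i\notin I$, it agrees with $h^*$ at $X_i$ with probability at most $\eta$. Thus, with probability at least $1-N2^N\eta$, every $h_I$ agrees with $h^*$ at exactly the indices in $I$.

On this event, suppose all $d$-subsets of a $(d+1)$-set $J$ are deceptive. The classifiers $h_I$ for $I\subsetneq J$, together with $h^*$, would shatter $X_J$. This is impossible. Hence there are at most $\mathrm{ex}_d(N)$ deceptive $d$-subsets and no deceptive $(d+1)$-subset. Take expectations, and use $\phi_j\le\phi_{d+1}$ for $j>d$. □

Apply Lemma 7 with $\beta=1/t$. If $p_*>a^2$, the failure probability is $o(1)$. Otherwise, $h^*$ fits the sample with probability at least $1-2na^2=1-o(1)$, and then so does every ERM. By (9), failure on these events makes the tuple of examples in $B$ deceptive.

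Given their number, these examples are independent with law $\nu$. Define $f(j)=1$ for $j<d$, $f(d)=\pi_d$, and $f(j)=0$ for $j>d$. Lemma 8, with $N\to\infty$ slowly enough, gives $\phi_j\le f(j)+o(1)$ uniformly in $j$. Since $f$ is nonincreasing and $P(B)\ge(1-\eta)a$, the failure probability is at most

$$\mathbb E f\big(\mathrm{Bin}(n,(1-\eta)a)\big)+o(1)=\Psi_d^{\mathrm{prop}}(\mu)+o(1).$$

### C.2 Lower bound

For $N>d$, let $\mathcal F_N$ consist of an extremal family of $\mathrm{ex}_d(N)$ sets of size $d$, together with all subsets of $[N]$ of size below $d$. For $z\in[N]^{\mathcal F_N}$, define $N$ points

$$x_i(z)=\big(N,\ i,\ (z_F)_{F\not\ni i}\big),\qquad i\in[N].$$

Together these points determine $z$. The domain consists of all such points and one further point $o$. Let $h_z$ be positive exactly on $x_1(z),\dots,x_N(z)$. Let $\mathcal H$ contain all $h_z$, for all $N>d$.

If $z_F\ne z'_F$, then $x_i(z)=x_i(z')$ forces $i\in F$. The common positive points of two distinct hypotheses therefore have indices inside one member of $\mathcal F_N$. Now suppose $d+1$ points were shattered. They would all be positive for some $h_z$, and each $d$ of them would be positive for another hypothesis. All $d$-subsets of their index set would then lie in $\mathcal F_N$, a contradiction. Thus $\mathrm{VC}(\mathcal H)\le d$.

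Fix $q\in(\epsilon,1)$, put $p=A_\rho(q)$, and take $N$ with $q(1-d/N)>\epsilon$. Let $P_z$ give mass $p/N$ to each $(x_i(z),1)$ and mass $1-p$ to $(o,-1)$. Define $Q_z$ with $q$ in place of $p$. Then $D_{\mathrm{KL}}(Q_z\|P_z)=\mathrm{kl}(q\|p)=\rho$. Every $h\in\mathcal H\setminus\{h_z\}$ has $Q_z$-error at least $q(1-d/N)>\epsilon$.

Choose $z$ uniformly. Condition on the positions and indices of the positive examples, and let $I$ be the set of these indices. If $I\in\mathcal F_N$, no example contains the coordinate $z_I$. Any learner then returns $h_z$ with probability at most $1/N$. The average failure probability of a proper learner is therefore at least

$$\Big(1-\frac1N\Big)\Big(\Pr[\mathrm{Bin}(n,p)<d]+\frac{d!\,\mathrm{ex}_d(N)}{N^d}\Pr[\mathrm{Bin}(n,p)=d]\Big).$$

Let $N\to\infty$, then $q\downarrow\epsilon$, and finally $\epsilon\downarrow0$. The limit is $\Psi_d^{\mathrm{prop}}(\mu)$. This proves Theorem 3. □

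## D The Improper Upper Bound

**Theorem 9 (Failure probability without a grid).** *Fix $k\ge1$ and $s\ge2$. If $\mathrm{VC}(\mathcal H)\le d$ and $\mathcal H$ has no $(k+1,s)$-grid, then some learner using $\lceil\mu/a\rceil$ examples fails with probability at most $\Psi_k(\mu)+o(1)$.*

The choice $(k,s)=(d,2)$ gives the upper bound in (3). The choice $k=\max\{r(\mathcal H),1\}$, with $s$ large enough, gives (4).

### D.1 The learner

Set

$$c=\frac1{4(k+1)s^{k+1}},\qquad\alpha=e^{-2ct},\qquad K=\big\lceil\tfrac16\log_2t\big\rceil,\qquad\gamma=K^{-1/2}.$$

Split the sample into blocks $S_0,S_1,S_2$. The first two have size $n_0=\lceil1/(ta)\rceil$, so $|S_2|\sim\mu/a$. If no hypothesis fits the whole sample, return an ERM. Otherwise proceed as follows.

1. **Faces.** Let $V$ be the set of hypotheses that fit $S_0$, and choose $h_0\in V$ using only $S_0$. Call a finite set $F\subseteq\mathcal X$ a *face* if some $h\in V$ differs from $h_0$ at every point of $F$.

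2. **Ranks.** Group the instances of $S_1$ into $\lfloor n_0/k\rfloor$ disjoint $k$-tuples. For $0\le j\le k$, let $\hat\tau_j(F)$ be the fraction of these tuples whose first $j$ entries, together with $F$, form a face. Define
$$\mathrm{rk}(F)=\max\{j\le k:\hat\tau_j(F)\ge\alpha^j\},\qquad \mathrm{cl}(F)=\{x:\mathrm{rk}(F\cup\{x\})=\mathrm{rk}(F)\}.$$
Non-faces have rank $-1$. Faces have nonnegative rank, and adding a point never raises the rank.

3. **Scan.** Start with $F=\emptyset$ and $D=\mathrm{cl}(\emptyset)$, and read $S_2$ in order. At each example $(x,y)$ with $y\ne h_0(x)$ and $x\notin D$, *update* by adding $x$ to $F$ and then adding $\mathrm{cl}(F)$ to $D$.

4. **Flips.** Identify $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. A *cylinder* is the set of sequences with a given finite prefix. Partition the space into *cells*: the individual sample points, and the maximal cylinders containing no sample point. At a sample point, let $g$ equal the observed label. Mark each other cell independently with probability $\gamma$. Let $\Phi$ be the part of $D$ in marked cells. Off the sample, put $g=-h_0$ on $\Phi$ and $g=h_0$ elsewhere.

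A hypothesis that fits the whole sample shows that $F$ remains a face. Each update lowers the rank, so there are at most $k$ updates. After $k$ updates the rank is zero, and $\mathrm{cl}(F)$ contains every $x$ for which $F\cup\{x\}$ is a face. In that case,

$$\{h\ne h_0\}\subseteq D\quad\text{for every $h\in\mathcal H$ that fits the sample.}\tag{10}$$

In the analysis, we regard Steps 1–3 as defined whenever $V\ne\emptyset$. We identify a subset of $\mathcal X$ with its product with $\{-1,1\}$.

### D.2 The region of uncertainty

**Lemma 10 (Small region).** *With probability $1-o(1)$, either no hypothesis fits the sample, or $P(D)\le e^{-ct}$ and $p_h\le t^3a$ for all $h\in V$.*

*Proof.* With probability $1-1/t$, every hypothesis that fits $S_0$ has error $O((d\log n_0+\log t)/n_0)$, by the $\epsilon$-net theorem (Blumer et al., 1989). This is at most $t^3a$. Condition on such an $S_0$ with $V\ne\emptyset$. Then $P(h\ne h_0)\le2t^3a$ for all $h\in V$.

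Let $\tau_j(F)$ be the probability that $F$ and $j$ independent instances from $P$ form a face. We first bound $\tau_{k+1}(\emptyset)$ by the box argument of Erdős (1964). Draw $k+1$ rows of $s$ independent instances. A *transversal* takes one entry from each row. By Jensen's inequality, applied once per row, all transversals are faces with probability at least $\tau_{k+1}(\emptyset)^{s^{k+1}}$.

For each transversal that is a face, choose a witness depending only on that transversal. It differs from $h_0$ at any given other entry with probability at most $2t^3a$. If all transversals are faces and no such extra difference occurs, then the entries are distinct and form a $(k+1,s)$-grid. No such grid exists, so

$$\tau_{k+1}(\emptyset)^{s^{k+1}}\le2(k+1)s^{k+2}t^3a\le e^{-t/2}.$$

Hence $\tau_{k+1}(F)\le\alpha^{k+1}$ for every $F$.

Now condition also on $S_2$, and let $F$ consist of at most $k$ of its instances. For $0\le j\le k$, put

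$$\sigma_j(F)=\int\hat\tau_j(F\cup\{x\})\,dP(x).$$

This is an average of $\lfloor n_0/k\rfloor$ independent $[0,1]$-valued variables with mean $\tau_{j+1}(F)$. For $j<k$, the same holds for $\hat\tau_{j+1}(F)$. We have $\alpha^{k+1}\ge e^{-t/8}$ and $n_0\asymp_\rho e^t$, and there are $O(n^k)$ sets $F$. By Hoeffding's inequality, all these averages lie within $\alpha^{k+1}$ of their means with probability $1-o(1)$.

Suppose $F$ is a face of rank $j$. If $j<k$, then $\hat\tau_{j+1}(F)<\alpha^{j+1}$. If $j=k$, then $\tau_{j+1}(F)\le\alpha^{j+1}$. In both cases $\sigma_j(F)\le3\alpha^{j+1}$. Every $x\in\mathrm{cl}(F)$ has $\hat\tau_j(F\cup\{x\})\ge\alpha^j$, so Markov's inequality gives $P(\mathrm{cl}(F))\le3\alpha$. Therefore $P(D)\le3(k+1)\alpha\le e^{-ct}$. □

### D.3 Cells around a sampled point

The $j$th *shell* of $x\in\{0,1\}^{\mathbb N}$ is the cylinder $L_j(x)$ of sequences that first differ from $x$ at coordinate $j$. Call $x$ *isolated* for a finite measure $\kappa$ if

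$$\kappa(\{x\})<2\eta\qquad\text{and}\qquad\sum_j\min\{\kappa(L_j(x)),2\eta\}\le2\eta K .$$

**Lemma 11 (Isolated points).** *The isolated points have $\kappa$-measure at most $2^{K+2}(K+2)\eta=o(1)$.*

*Proof.* Call a cylinder heavy if its mass is at least $2\eta$, and light otherwise. The claim is immediate if the whole space is light. Otherwise the heavy cylinders form a subtree of the binary tree. Split it into paths by cutting below each node with two heavy children.

An isolated point eventually leaves this subtree through a light child. Each branching node that it passes contributes $2\eta$ to its shell sum. It therefore leaves from a path lying below at most $K$ branching nodes. There are fewer than $2^{K+1}$ such paths.

Fix one path and an isolated point leaving from it. The light children of earlier nodes on the path are shells of that point, so their total mass is at most $2\eta K$. The exit node has at most two light children. Taking the supremum over exit depths, the isolated points leaving from this path have mass at most $2\eta(K+2)$. □

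**Lemma 12 (One point suffices).** *Fix a sample that $h^*$ fits. Let $\kappa$ be the restriction of $\nu$ to a subset of $D\cup\{h_0=h^*\}$. If some sample point is not isolated for $\kappa$, then (9) has probability at most $4/\sqrt K$ over the marks, for small $\epsilon$.*

*Proof.* If that point has $\kappa$-mass at least $2\eta$, then (9) fails, because $g$ is correct there. Otherwise its shell sum exceeds $2\eta K$. Each of its shells is a union of cells. By subadditivity, the weights $w_U=\min\{\kappa(U)/(2\eta),1\}$ of the cells $U$ sum to more than $K$.

Every point of $D\cup\{h_0=h^*\}$ is classified correctly under at least one of the two marking outcomes for its cell. Thus, with probability at least $\gamma$, independently across cells, $g$ agrees with $h^*$ on at least half the $\kappa$-mass of $U$. Let $\xi_U$ indicate this event. Then

$$\nu(g=h^*)\ge\eta\sum_Uw_U\xi_U .$$

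The sum has mean at least $\gamma K=\sqrt K$, and its variance is at most its mean. By Chebyshev's inequality, it is at most one with probability at most $4/\sqrt K$. □

### D.4 Proof of Theorem 9

Work on the event of Lemma 10. If some $\tilde h\in\mathcal H$ fits the sample, then

$$E_g\subseteq E\cup\Phi,\qquad E=E_{h_0}\cup E_{\tilde h},\qquad P(E)\le t^4a .$$

Given the sample, each point of $D$ lies in $\Phi$ with probability at most $\gamma=o(1)$.

*Case 1: $p_*>a^2$.* The ERM branch fails with probability $o(1)$, by Lemma 7. In the other branch, (1) gives $Q(D)\le2\epsilon/c$. By Markov's inequality, $Q(\Phi)\le\epsilon/6$ with probability $1-o(1)$. Then (8) gives $Q(E_g)\le4\epsilon/3\le Q_\rho(p_*)+\epsilon$.

*Case 2: $p_*\le a^2$.* With probability $1-o(1)$, the classifier $h^*$ fits the sample. By Markov's inequality, $Q(\Phi\setminus\Gamma)\le\frac c4Q(D\setminus\Gamma)$ with probability at least $1-4\gamma/c$. On these events, Lemma 6 shows that failure implies (9).

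The block $S_2$ has fewer than $k$ examples in $B$ with probability at most $\Psi_k(\mu)+o(1)$. Otherwise, let $X_1,\dots,X_k$ be the first $k$ such instances. Let $R_i$ be the set $D\cup\{h_0=h^*\}$ just before $X_i$ is read. Given the past, $X_i$ has law $\nu$. By Lemma 11, we may exclude the following events at a total cost of $o(1)$:

- $X_1$ is isolated for $\nu$;
- for some $i$, the point $X_i$ lies in $R_i$ and is isolated for $\nu|_{R_i}$.

If some $X_i$ lies in $R_i$, apply Lemma 12 with $\kappa=\nu|_{R_i}$. If none does, every $X_i$ triggers an update. Then (10) gives $D\cup\{h_0=h^*\}=\mathcal X$, and Lemma 12 applies to $X_1$ with $\kappa=\nu$. In either case, (9) has probability $o(1)$. □

## E The Improper Lower Bound

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$, and let $\mathcal X=\mathbb K^2$. For each polynomial $f$ of degree below $d$, let $h_f$ be positive exactly on the graph of $f$. Any $d$ points of the graph determine $f$, so this countable class has VC dimension at most $d$.

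Fix $q\in(\epsilon,1/2)$ and put $p=A_\rho(q)$. Take a finite subfield $\mathbb F$ of size $N\ge(d+1)/(q-\epsilon)$. Choose $f$ uniformly among the polynomials over $\mathbb F$ of degree below $d$.

With probability $p$, the distribution $P_f$ draws a *planted* point $(u,f(u))$, with $u$ uniform in $\mathbb F$. Otherwise it draws a uniform point of $\mathbb F^2$. Labels are given by $h_f$. Define $Q_f$ with $q$ in place of $p$. Data processing gives $D_{\mathrm{KL}}(Q_f\|P_f)\le\mathrm{kl}(q\|p)=\rho$.

Relabel every unplanted training example as negative. This changes the sample with probability at most $n/N$. Condition on the learner's coins and on a modified sample with fewer than $d$ planted points. The output $g$ is now fixed, and $f(u)$ is uniform for every $u$ that was not planted.

Let $\beta$ be the fraction of $\mathbb F^2$ on which $g$ is positive. Let $Y$ be the fraction of $u\in\mathbb F$ with $g(u,f(u))=1$. Then

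$$\mathbb EY\le\beta+d/N,\qquad Q_f(E_g)\ge q(1-Y)+(1-q)(\beta-1/N).$$

By the choice of $N$, the inequality $Q_f(E_g)\le\epsilon$ requires $qY\ge(1-q)(\beta+d/N)$. Markov's inequality bounds the probability of this event by $q/(1-q)$. The average failure probability is therefore at least

$$\Big(1-\frac q{1-q}\Big)\Pr[\mathrm{Bin}(n,p)<d]-\frac nN .$$

Let $N\to\infty$, then $q\downarrow\epsilon$, and finally $\epsilon\downarrow0$. The limit is $\Psi_d(\mu)$, which proves the lower bound in (3).

It remains to treat a class with $r(\mathcal H)=1$. Take a $(1,N)$-grid, and call a label positive if it differs from the reference label. Choose a grid point uniformly, and let the target be positive at that grid point alone. A planted example is this point, and an unplanted example is a uniform grid point. Let $\beta$ be the fraction of grid points at which $g$ is positive, and let $Y$ indicate that $g$ is positive at the chosen point.

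When nothing is planted, the modified sample is independent of the chosen point, so $\mathbb EY=\beta$. The calculation above applies with $d=1$ and gives limiting failure probability at least $e^{-\mu}$. Since $\mu_1(\delta)=\log(1/\delta)$, this completes the proof of Theorem 4. □
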